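# The Price of Best-Price Routing in Limit Order Books with Stochastic Market Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader who buys from several limit order books may gain by skipping the cheapest shares, because leaving a book untouched keeps its later prices low. We determine the worst-case cost of forbidding this. The model is that of Chen, Kou, and Wang (2018): a risk-neutral buyer faces block-shaped books with exponential resilience and Markov depth, here with zero initial spreads. Suppose that depth grows at most θ times as fast as price impact decays, where 0 ≤ θ ≤ 2; their convexity condition corresponds to θ = 2. Over any number of books, the worst ratio between the optimal costs with and without the restriction is exactly 2 max(1, θ). For deterministic depth we find a different exact curve, which starts at 9/8. For θ = 2 and N books, the worst ratio is 4 − (4 + o(1))(ln N)/N if the books share their resilience. It is 4 − (16π² + o(1))/N² if resilience is arbitrary and depth is deterministic.

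*Key words:* Large order execution, Order routing, Market fragmentation, Stochastic market depth, Price of anarchy

## 1. Introduction

Chen, Kou, and Wang (2018, Section 3.7), henceforth CKW, extend their model of optimal execution with stochastic market depth to several limit order books (LOBs). Their trader chooses the order sent to each book freely. She may therefore pay a high price in one book while cheaper shares are on offer in another, and it can be optimal to do so.

We ask how much this freedom is worth. The answer is a factor of at most four, and the hypothesis behind the bound is the one that CKW impose for another purpose, to make the cost convex. We also determine how the worst case depends on the growth of depth, on its randomness, and on the number of books.

### 1.1. Background on Order Routing

Buying at one venue while a better price is displayed at another is called a *trade-through*. A router that always takes the cheapest available share never trades through, and order protection rules push traders toward this behavior. We study an idealized rule that protects every price level, and call it the *best-price rule*.

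On a single date the rule costs nothing. Over several dates it can be costly, because a purchase also raises later prices in the same book. If all books have the same resilience, the rule keeps their prices equal, so they act as one merged book. In that case our results also compare a fragmented market with a consolidated one.

### 1.2. Main Contribution and Literature Review

We make three contributions. (1) We find the exact worst-case cost of the rule for each growth exponent θ ∈ [0, 2], for both stochastic and deterministic depth; see Section 2.3. (2) For N books with common resilience and stochastic depth, we find the sharp rate at which the worst case approaches four; see Section 3.1. (3) For N books with arbitrary resilience and deterministic depth, we find a different sharp rate; see Section 3.2.

Work on a single book builds on Obizhaeva and Wang (2013). Bank and Fruth (2014) solve the problem for deterministic depth, and our identities (2) and (3) are discrete versions of theirs. Fruth et al. (2019) and Ackermann et al. (2021) treat stochastic depth. For several venues, Foucault and Menkveld (2008) study smart routing in equilibrium, Cont and Kukanov (2017) optimize the placement of one slice of an order, and Wang (2026) weighs the gain from splitting a trade against a routing cost. We know of no earlier bound on the intertemporal cost of the rule.

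The question is in the spirit of Roughgarden and Tardos (2002). The closest earlier result is the factor four for greedy fractional load balancing with squared loads (Caragiannis 2008; see also Awerbuch et al. 1995 and Gupta et al. 2012). Our Proposition 1 adapts that argument. Our theorems concern a different comparison, in which the restricted trader also reoptimizes her schedule and the loads decay.

Three other ideas are borrowed. Lemma 2 uses the special-function method of Burkholder (1991). Lemma 5 is a version of the known appearance of π in the iteration of $z^2+\kappa$ (Klebanoff 2001). The induction in Theorem 3 resembles register counting (Sethi and Ullman 1970).

## 2. Execution under the Best-Price Rule

### 2.1. Formulation

There are dates $i=0,\dots,n$ and books $j=1,\dots,N$. The vector of depths $Q_{ij}>0$ follows a finite Markov chain, possibly time-inhomogeneous, with a known initial state. The decay factors $a_{ij}=e^{-\rho_{ij}\Delta t}\in(0,1)$ are deterministic. Prices are measured from the fundamental value and start at $d_{0j}=0$.

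An order $u_{ij}\ge0$ moves the price from $d_{ij}$ to $D_{ij}=d_{ij}+u_{ij}/Q_{ij}$, and then $d_{i+1,j}=a_{ij}D_{ij}$. The volume and the cost are
$$X(u)=\sum_{i,j}u_{ij},\qquad C(u)=\sum_{i,j}u_{ij}\Big(d_{ij}+\frac{u_{ij}}{2Q_{ij}}\Big)=\frac12\sum_{i,j}Q_{ij}\big(D_{ij}^2-d_{ij}^2\big).$$
Let $J$ be the minimum of $\mathbb E\,C(u)$ over adapted policies with $X(u)=x>0$ on every path.

A *best-price policy* chooses a limit price $p_i\ge0$ on each date and buys everything offered below it:
$$D_{ij}=\max(d_{ij},p_i)\quad\text{for all } j. \tag{1}$$
Let $J^{\rm BP}$ be the minimum over these policies. The ratio $J^{\rm BP}/J$ does not depend on $x$.

**Assumption $G_\theta$.** Almost surely, $a_{ij}^{\theta}Q_{i+1,j}\le Q_{ij}$ for all $i<n$ and all $j$.

Thus $G_0$ says that depth never increases. The convexity condition of CKW is $G_2$ with strict inequalities; by continuity, strictness changes none of our suprema for θ = 2.

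Some assumption is needed. If book $j$ has unit depth on date $j$, negligible depth otherwise, and negligible resilience, the ratio approaches $N$.

### 2.2. A Simple Case: Two Books and Two Dates

Let $x=6$ and $a_{ij}=1/2$. Book 1 has depth 2 on the first date and negligible depth on the second. Book 2 has depth 1 and then 4, so $G_2$ holds.

The unrestricted trader buys two shares in book 1 on the first date and four in book 2 on the second. Her cost is $J=3$. The optimal best-price policy has the same schedule, but it must send a third of the first order to book 2. This raises the price of all four later shares, and $J^{\rm BP}=4$.

### 2.3. The General Case

We first hold the schedule fixed. All proofs are in Appendix A.

**Proposition 1.** *Assume $G_2$. Let $u$ be any policy, and let $g$ be the best-price policy that buys the same total amount on each date. Then $C(g)\le4C(u)$ on every path.*

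Reoptimizing the schedule does not improve this constant in the worst case.

**Theorem 1.** *Let $0\le\theta\le2$, and take suprema over all $N$, all $n$, and all markets satisfying $G_\theta$.*

*(i) The supremum of $J^{\rm BP}/J$ is $2\max(1,\theta)$. The upper bound is achieved by a limit price that is a martingale until the order is filled.*

*(ii) If depth is restricted to be deterministic, the supremum is*
$$c(\theta)=\begin{cases}\dfrac{(3-2\theta)^2}{4(1-\theta)(2-\theta)}, & 0\le\theta\le\frac12,\\[2mm] \dfrac{2}{2-\theta}, & \frac12\le\theta\le1,\\[2mm] 2\theta, & 1\le\theta\le2.\end{cases}$$
*The upper bound is achieved by a constant limit price.*

| θ | 0 | 1/2 | 1 | 2 |
|---|---|---|---|---|
| Deterministic depth | 9/8 | 4/3 | 2 | 4 |
| Stochastic depth | 2 | 2 | 2 | 4 |

**Table 1.** Worst-case values of $J^{\rm BP}/J$.

For books of constant depth, the rule therefore costs at most 12.5%, whatever their resilience. If depth never increases but is random, the rule can nearly double the cost. Informally, a trader who may yet receive good news about liquidity prefers to wait, just as she would if depth were growing.

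## 3. The Number of Order Books

We now assume $G_2$ and fix the number of books. The horizon remains arbitrary.

### 3.1. Common Resilience

Let $\Gamma_N^{\rm com}$ be the supremum of $J^{\rm BP}/J$ over markets with $N$ books, stochastic depth, and $a_{ij}$ independent of $j$. It is the largest factor by which merging $N$ such books can raise the optimal cost.

**Theorem 2.** *For every $N$,*
$$\Gamma_N^{\rm com}\ge\max_{0<b<1}\Big(\frac{1+b}{1+b^N}\Big)^2 .$$
*As $N\to\infty$,*
$$\Gamma_N^{\rm com}=4-\frac{4\ln N+O(\ln\ln N)}{N}.$$

In the lower bound, the books take turns reaching their greatest depth. The unrestricted trader visits each book in its turn and lets it recover in between.

### 3.2. Different Resilience

Let $\Gamma_N^{\rm det}$ be the supremum over markets with $N$ books, deterministic depth, and arbitrary $a_{ij}$. Write $f_\kappa(z)=z^2+\kappa$. Let $\kappa_N$ be the positive root of $f_\kappa^N(0)=1$, where the exponent denotes iteration.

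**Theorem 3.** *For every $N$, $\Gamma_N^{\rm det}\ge1/\kappa_N$. As $N\to\infty$,*
$$\Gamma_N^{\rm det}=4-\frac{16\pi^2+o(1)}{N^2}.$$

For two books the lower bound is the golden ratio, compared with $(3+2\sqrt2)/4\approx1.457$ in Theorem 2.

The near-extremal markets have widely separated resilience rates. Frequent purchases in a fast book hold up the price in the next slower book. The trader must then bid higher there, which holds up the price in the book after it. Each link in this chain is one step of $f_\kappa$. Most of the proof goes into showing that no other arrangement does asymptotically more harm.

## 4. Conclusion and Future Research

Under the convexity condition of CKW, the best-price rule costs at most a factor of four, and this constant is sharp. Two questions remain. First, we have not determined $\Gamma_N^{\rm com}$ or $\Gamma_N^{\rm det}$ exactly for fixed $N\ge2$. Second, the upper bound of Theorem 3 is proved only for deterministic depth. For $N$ books with both stochastic depth and arbitrary resilience, our results place the worst ratio between $1/\kappa_N$ and 4.

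## References

Ackermann, J., T. Kruse, M. Urusov. 2021. Optimal trade execution in an order book model with stochastic liquidity parameters. *SIAM J. Finan. Math.* **12**(2).

Awerbuch, B., Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, J. Vitter. 1995. Load balancing in the $L_p$ norm. *Proc. FOCS*.

Bank, P., A. Fruth. 2014. Optimal order scheduling for deterministic liquidity patterns. *SIAM J. Finan. Math.* **5**(1).

Burkholder, D. L. 1991. Explorations in martingale theory and its applications. *Lecture Notes in Math.* **1464**.

Caragiannis, I. 2008. Better bounds for online load balancing on unrelated machines. *Proc. SODA*.

Chen, N., S. Kou, C. Wang. 2018. A partitioning algorithm for Markov decision processes with applications to market microstructure. *Management Sci.* **64**(2).

Cont, R., A. Kukanov. 2017. Optimal order placement in limit order markets. *Quant. Finance* **17**(1).

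Foucault, T., A. J. Menkveld. 2008. Competition for order flow and smart order routing systems. *J. Finance* **63**(1).

Fruth, A., T. Schöneborn, M. Urusov. 2019. Optimal trade execution in order books with stochastic liquidity. *Math. Finance* **29**(2).

Gupta, A., R. Krishnaswamy, K. Pruhs. 2012. Online primal-dual for non-linear optimization with applications to speed scaling. arXiv:1109.5931.

Hartman, P., G. Stampacchia. 1966. On some non-linear elliptic differential-functional equations. *Acta Math.* **115**.

Klebanoff, A. 2001. π in the Mandelbrot set. *Fractals* **9**(4).

Obizhaeva, A. A., J. Wang. 2013. Optimal trading strategy and supply/demand dynamics. *J. Finan. Markets* **16**(1).

Roughgarden, T., É. Tardos. 2002. How bad is selfish routing? *J. ACM* **49**(2).

Sethi, R., J. D. Ullman. 1970. The generation of optimal code for arithmetic expressions. *J. ACM* **17**(4).

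Wang, W.-T. 2026. Routing frictions and executable liquidity in fragmented markets. arXiv:2609.19013.

## Appendix A: Proofs

### A.1. Preliminaries

Put $Q_{n+1,j}=0$, $v_{ij}=Q_{ij}-a_{ij}Q_{i+1,j}$, and $w_{ij}=Q_{ij}-a_{ij}^2Q_{i+1,j}$. Summation by parts gives
$$X=\sum v_{ij}D_{ij},\qquad 2C=\sum w_{ij}D_{ij}^2. \tag{2}$$
Assumption $G_2$ says that $w\ge0$.

Both classes of policies are closed under scaling. For deterministic depth, it follows that
$$J=\frac{x^2}{2K},\qquad K=\max_u\{2X(u)-2C(u)\}=\max_u\sum Q_{ij}\int_{d_{ij}}^{D_{ij}}2(1-y)\,dy. \tag{3}$$
Define $K^{\rm BP}$ in the same way, so that $J^{\rm BP}/J=K/K^{\rm BP}$.

Any policy can be described by one limit price per book and date. Capping these at 1 raises no $d_{ij}$ and decreases no integral in (3). Hence both maxima may be taken over limit prices in $[0,1]$, and both are continuous in $Q\ge0$ and $a\in[0,1]$. Deterministic examples may therefore use zero depths, since adding a small constant to every depth preserves $G_\theta$.

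*Proof of Proposition 1.* Superscripts indicate the policy. Every share that $g$ buys on date $i$ costs at most $p_i$, and $p_i\le D^g_{ij}$ for all $j$. Therefore
$$C(g)\le\sum p_iu_{ij}\le\sum Q_{ij}D^g_{ij}(D^u_{ij}-d^u_{ij})\le\sum Q_{ij}(D^g_{ij}D^u_{ij}-d^g_{ij}d^u_{ij})=\sum w_{ij}D^g_{ij}D^u_{ij}.$$
By (2) and the Cauchy–Schwarz inequality, the last sum is at most $2\sqrt{C(g)C(u)}$. □

### A.2. Proof of Theorem 1

**Lemma 1.** *There is a nonnegative martingale $p$ with $p_0>0$ whose best-price orders $g$ satisfy $X(g)\ge x$ on every path and $\mathbb E\sum p_ig_{ij}=p_0x$.*

*Proof.* For $\xi\ge0$ on the finite set of paths of positive probability, let $X_\xi$ be the volume bought with $p_i=\mathbb E[\xi\mid\mathcal F_i]$. It is continuous and positively homogeneous in $\xi$.

A continuous map $F$ on a compact convex subset $S$ of a Euclidean space has a point $\xi$ with $\langle F(\xi),\xi'-\xi\rangle\ge0$ for all $\xi'\in S$ (Hartman and Stampacchia 1966). Apply this to $\xi\mapsto X_\xi$ on $S=\{\xi\ge0:\mathbb E\xi=1\}$, with the inner product given by expectation. We obtain $\xi$ with $\mathbb E[\xi X_\xi]=\min X_\xi$. This minimum is at least $\sum_jQ_{0j}>0$, so we can rescale $\xi$ to make it $x$. Then $\mathbb E\sum p_ig_{ij}=\mathbb E[\xi X_\xi]=p_0x$. □

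**Lemma 2.** *Assume $G_\theta$ with $1\le\theta\le2$. Let $g$ be the best-price orders of a nonnegative martingale $p$. For every adapted $u\ge0$,*
$$2\,\mathbb E\sum p_iu_{ij}-2\,\mathbb E\,C(u)\le\theta\,\mathbb E\sum p_ig_{ij}.$$

*Proof.* It suffices to treat one book. For $p,z\ge0$ and $m>0$, let
$$\Psi(p,m,z)=p^{2-\theta}m^\theta(1-z/m)_+^2,$$
with $0^0=1$, and set $\Psi(p,0,z)=0$. Write $\zeta=\min(z/m,1)$. For $0<m\le p$,
$$\partial_m\Psi=p^{2-\theta}m^{\theta-1}\big[\theta(1-\zeta)^2+2\zeta(1-\zeta)\big]\le\theta p.$$
For $m\ge p$ with $m>0$,
$$\partial_z\Psi=-2(p/m)^{2-\theta}(m-z)_+\le-2(p/m)(m-z)_+\le-2(p-z).$$
The last bound also holds when $m=p=0$.

Move $m$ from $d_i^g$ to $D_i^g=\max(d_i^g,p_i)$, and then move $z$ from $d_i^u$ to $D_i^u$. This gives
$$Q_i\big[\Psi(p_i,D^g_i,D^u_i)-\Psi(p_i,d^g_i,d^u_i)\big]\le\theta p_ig_i-2p_iu_i+Q_i\big[(D^u_i)^2-(d^u_i)^2\big]. \tag{4}$$
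The function $\Psi$ is nonnegative, concave in $p$, and homogeneous of degree $\theta$ in $(m,z)$. By $G_\theta$ and Jensen's inequality,
$$\mathbb E\big[Q_{i+1}\Psi(p_{i+1},d^g_{i+1},d^u_{i+1})\mid\mathcal F_i\big]\le Q_i\Psi(p_i,D^g_i,D^u_i).$$
Since $\Psi(p_0,0,0)=0$, the left sides of (4) have a sum with nonnegative expectation. □

*Upper bound in (i).* For $\theta<1$, $G_\theta$ implies $G_1$, so assume $\theta\ge1$. Take $p$ from Lemma 1 and stop buying once $x$ shares have been bought. This is a best-price policy, so $J^{\rm BP}\le\mathbb E\sum p_ig_{ij}=p_0x$.

Let $u^*$ be an optimal unrestricted policy. The martingale property gives $\mathbb E\sum p_iu^*_{ij}=p_0x$. Lemma 2 with $u=\theta u^*$ gives $2\theta p_0x-2\theta^2J\le\theta p_0x$. Hence $J^{\rm BP}\le2\theta J$.

*Upper bound in (ii).* A deterministic martingale is constant, so only $\theta<1$ remains. Let $r_0=(1-\theta)/(2-\theta)$. By $G_\theta$ and the concavity of $s\mapsto1-a^s$,
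$$1\ge r_{ij}:=\frac{v_{ij}}{w_{ij}}\ge\frac{1-a_{ij}^{1-\theta}}{1-a_{ij}^{2-\theta}}\ge r_0 .$$
Put $V=\sum v_{ij}$ and $W=\sum w_{ij}$. By (2) and $(r_{ij}-r_0)(r_{ij}-1)\le0$,
$$K\le\sum w_{ij}r_{ij}^2\le(1+r_0)V-r_0W.$$
A constant limit price $p$ gives $D_{ij}\equiv p$, so $K^{\rm BP}\ge V^2/W$. Moreover,
$$2V-W=\sum_jQ_{0j}+\sum_{i,j}(1-a_{ij})^2Q_{i+1,j}\ge0.$$
The ratio is therefore at most
$$\max_{1/2\le r\le1}\frac{(1+r_0)r-r_0}{r^2}. \tag{5}$$
The maximizer is $r=\max\{1/2,\,2r_0/(1+r_0)\}$, and the value is $c(\theta)$.

*Lower bound in (ii).* Take *staggered books* $k=0,\dots,n$ with a common constant decay $a$ and depths
$$Q_{ik}=c_k\,a^{\theta(k-i)}\,\mathbf 1_{\{i\le k\}},\qquad c_k=1-a^\theta\ \ (k<n),\quad c_n=1.$$
They satisfy $G_\theta$, and their total depth is 1 on every date. Under (1) they act as one book, with $v_i=1-a$ and $w_i=1-a^2$ for $i<n$.

Suppose $\theta\ge1$. By (2), $K^{\rm BP}\le1+n(1-a)/(1+a)$. Raising book $k$ to price 1 on date $k$ gives $K\ge n(1-a^\theta)$. The quotient of these bounds tends to $2\theta$ as $n\to\infty$ and then $a\to1$.

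Suppose $\theta<1$. Add a book with decay factor 0 and constant depth $q=\tau(1-a)$, where $\tau\ge0$. Wherever $w_{ik}>0$, the number $r_{ik}$ equals either 1 or $r_a=(1-a^{1-\theta})/(1-a^{2-\theta})$, and it is nondecreasing in $i$. Thus $D=r$ is feasible there, and $K=(1+r_a)V-r_aW$.

Under (1), the price of the added book is at most the common price of the others. The separate maximizers in (2) are 1 and $1/(1+a)$, so this constraint binds on each date $i<n$. Hence
$$K^{\rm BP}\le n\frac{(1-a+q)^2}{1-a^2+q}+1+q=\frac{V^2}{W}+O(1).$$
As $n\to\infty$ and then $a\to1$, we have $r_a\to r_0$ and $V/W\to(1+\tau)/(2+\tau)$. The latter ranges over $[1/2,1)$, so the ratio approaches (5).

*Lower bound in (i).* It remains to approach 2 under $G_0$. Let $Q'$ be the staggered books with $\theta=1$ and decay $b$. Then $b^iQ'_{ik}$ is nonincreasing in $i$.

Consider a market with common decay $a$ and horizon $n+T$. It starts *active*, and while active on a date $i\le n$ it has depths $b^iQ'_{ik}+\varepsilon$. On each of the dates $1,\dots,n$, an active market turns *calm* with probability $1-b$, after which all depths equal $\varepsilon/2$. If it is still active on date $n$, all later depths equal $\varepsilon'<\varepsilon/2$. Assumption $G_0$ holds.

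Let $\varepsilon'\to0$ and then $T\to\infty$. The first limit forces the order to be filled by date $n$ on the active path. The second makes the cost after turning calm vanish, because an even best-price schedule then costs $O(1/T)$. In the limit, both traders minimize
$$\tfrac12\sum_{i\le n}\sum_kb^i\,(b^iQ'_{ik}+\varepsilon)(D_{ik}^2-d_{ik}^2)$$
subject to buying $x$ on the active path.

The substitution $D'_{ik}=b^iD_{ik}$ preserves (1). It turns this into the deterministic problem with depths $Q'_{ik}+\varepsilon b^{-i}$ and decay $ab$. As $\varepsilon\to0$ and $a\to1$, the ratio tends to that of $Q'$, which can be made arbitrarily close to 2. □

### A.3. Scores and Peaks

In this subsection depth is deterministic and prices lie in $[0,1]$. Give book $j$ the *clock* $t_{ij}=-\sum_{k<i}\ln a_{kj}$, and define its *score*
$$s_{ij}=\sum_{k\le i}e^{-2(t_{ij}-t_{kj})}\int_{d_{kj}}^{D_{kj}}2(1-y)\,dy .$$
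Since $Q_{kj}=\sum_{i\ge k}e^{-2(t_{ij}-t_{kj})}w_{ij}$, we have
$$2X-2C=\sum w_{ij}s_{ij}. \tag{6}$$
The same formula shows that every array $w\ge0$ comes from nonnegative depths satisfying $G_2$.

Fix a book and drop its index. Let $P(t)=D_ie^{-(t-t_i)}$ on $[t_i,t_{i+1})$, and $P(t)=0$ for $t<0$. Write $\mathcal Ah(t)=\int_0^\infty2e^{-2r}h(t-r)\,dr$ and $H_i=\mathcal AP(t_i)$. Then $H_0=0$ and $H_{i+1}=a_i^2H_i+2a_i(1-a_i)D_i$. Induction gives
$$s_i=1-H_i-(1-D_i)^2. \tag{7}$$

Let $s^*$ be the scores of a maximizer in (3). By (6), a best-price policy with $s_{ij}\ge\kappa s^*_{ij}$ for all $i,j$ shows that $K/K^{\rm BP}\le1/\kappa$.

Given $0<\delta\le1/16$, call date $i$ a *peak* of book $j$ if $s^*_{ij}>1-\delta$.

**Lemma 3.** *The peaks of a book split into clusters. For peaks $i<i'$, put $b=e^{-(t_{i'}-t_i)}$. If they lie in different clusters, then $b<2\delta$. If they lie in the same cluster, then $b>1-2\delta$ and*
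$$s^*_{i'}\le b^2+3\sqrt\delta\,(1-b). \tag{8}$$

*Proof.* By (7), $D_i^*>1-\sqrt\delta$. Hence
$$1-\delta<s^*_{i'}\le1-H^*_{i'}\le1-2b(1-b)(1-\sqrt\delta).$$
Thus $b(1-b)<\delta$, so $b<2\delta$ or $b>1-2\delta$. The second alternative defines an equivalence relation, because $(1-2\delta)^2>2\delta$. In that case $1-b\le\sqrt\delta$, and (8) follows from $1-2b(1-b)=b^2+(1-b)^2$. □

### A.4. Proof of Theorem 2

**Lemma 4.** *The supremum defining $\Gamma_N^{\rm com}$ is unchanged if depth is required to be deterministic.*

*Proof.* Take $u$ and $g$ as in Proposition 1, with $u$ optimal, and fix a path. Let $U_i=\sum_ju_{ij}$ and $Q_i=\sum_jQ_{ij}$. The cost $\bar C$ of the merged book is a positive semidefinite quadratic form, and $C(g)=\bar C(U)$.

Put $\lambda=\nabla\bar C(U)$ and $R_i=\sum_{k\ge i}a_i\cdots a_{k-1}U_k$. Then $\lambda_i=d_i^g+R_i/Q_i$. In particular $\lambda_0>0$, and by $G_2$,
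$$\lambda_{i+1}-a_i\lambda_i=R_{i+1}\Big(\frac1{Q_{i+1}}-\frac{a_i^2}{Q_i}\Big)\ge0.$$
The deterministic market with depths $\lambda_i^2Q_{ij}$ and common decays $a_i\lambda_i/\lambda_{i+1}\le1$ therefore satisfies $G_2$. A decay equal to 1 is covered by continuity.

The map $u_{ij}\mapsto\lambda_iu_{ij}$ into this market preserves costs and (1). So in this market, convexity and $\lambda\cdot U=2C(g)$ give
$$K^{\rm BP}=\max_{U'\ge0}\{2\lambda\cdot U'-2\bar C(U')\}=2C(g),$$
$$K\ge\max_{t\ge0}\{4tC(g)-2t^2C(u)\}=2C(g)^2/C(u).$$
Hence $C(g)/C(u)$ is at most the deterministic supremum on every path. □

*Lower bound.* Let $a_{ij}=b$. Let $w_{ij}=1$ if $i\equiv j \pmod N$, and $w_{ij}=0$ otherwise. Put $B=b^N$. Raising book $j$ to price $1/(1+B)$ on its own dates gives $H\le2B/(1+B)^2$ on those dates. By (7), $s\ge(1+B)^{-2}$, so $K\ge n/(1+B)^2$.

Under (1) all books share one price. The recursion for $H$ gives
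$$\sum_is_i=\sum_i\Big(2D_i-D_i^2-\frac{2b}{1+b}\big(1-b^{2(n-i)}\big)D_i\Big)\le\frac n{(1+b)^2}+O(1).$$
Letting $n\to\infty$ proves the first claim. The choice $b=1-(\ln N)/N$ gives $\Gamma_N^{\rm com}\ge4-(4\ln N+8)/N$.

*Upper bound.* By Lemma 4, assume deterministic depth. All books share one clock. Let $N$ be large and $\delta=(\ln N)^2/N$. Let $L$ be the largest multiple of $\delta/2$ not exceeding $\ln(1/(2\delta))$.

Form a grid from all integer multiples of $\delta/2$, together with the clock time of the first peak of every cluster of every book. Let $\phi(t)\in[0,\delta/2)$ be the distance from $t$ back to the last grid point. Then
$$s^*_{ij}\le1-2\phi(t_i)+O(\delta^{3/2}). \tag{9}$$
At a peak this follows from (8), since $b\le e^{-\phi(t_i)}$ when $b$ is measured from the start of the cluster. On other dates it follows from $s^*_{ij}\le1-\delta$.

By Lemma 3, each window $[kL,(k+1)L)$ contains at most $M=N+2L/\delta$ grid points. Let $\bar\phi(t)$ be the mean of $\phi$ over the window containing $t$. The Cauchy–Schwarz inequality, applied to the gaps of the grid, gives $\bar\phi\ge L/(2M)$.

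Put $y(t)=\int_0^t(\bar\phi-\phi)$, so that $|y'|\le\delta$ and $|y|\le L\delta$. Define
$$\hat P(t)=e^{-\phi(t)}\big(\tfrac12+y(t-\phi(t))\big)=\tfrac12+y(t)-\tfrac12\phi(t)+O(L\delta^2).$$
Since $\frac12+y+y'>0$, the function $e^t\hat P(t)$ is nondecreasing. Hence the limit prices $p_i=\hat P(t_i)$ give $D_{ij}=\hat P(t_i)$ and $P\le\hat P$.

Integration by parts gives $\mathcal Ay=y-\frac12\mathcal Ay'$. Therefore
$$\mathcal A\hat P=\tfrac12+y-\tfrac12\mathcal A\bar\phi+O(L\delta^2),\qquad(1-\hat P)^2=\tfrac14-y+\tfrac12\phi+O(L^2\delta^2).$$
By (7) and (9),
$$s_{ij}\ge\tfrac14\Big(1-2\phi(t_i)+\frac LM\Big)-O(L^2\delta^2)\ge\tfrac14\Big(s^*_{ij}+\frac LM-O(\delta^{3/2})\Big).$$
Now $s^*_{ij}\le1$, $\delta^{3/2}=o(1/N)$, and $L/M=(\ln N-O(\ln\ln N))/N$. So $s_{ij}\ge\kappa s^*_{ij}$ with $4\kappa=1+(\ln N-O(\ln\ln N))/N$, as required. □

### A.5. Proof of Theorem 3

**Lemma 5.** *Let $\kappa=\frac14+\beta^2/N^2$ with $\beta>0$ fixed.*

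*(i) If $\beta<\pi$, there is a constant $A$ such that, for large $N$, the first $N+1$ iterates of $\frac12-A/N$ under $f_\kappa$ stay within $A/N$ of $\frac12$.*

*(ii) If $\beta>\pi$, then $f_\kappa^N(0)>1$ for large $N$.*

*Proof.* In the variable $Y=N(z-\frac12)$, the map is the Euler scheme with step $1/N$ for $Y'=Y^2+\beta^2$. Crossing $[-A,A]$ therefore takes $(1+o(1))N(2/\beta)\arctan(A/\beta)$ steps. Outside this range, and while $z\in[0,1]$, the quantity $1/|z-\frac12|$ changes by at least $2/3$ per step. That accounts for $O(N/A)$ further steps. Take $A$ large. □

*Lower bound.* Let $M$ be a large integer, $m_j=M^{2(j-1)}$, $n=m_N$, and $a_{ij}=e^{-M/m_j}$. *Mark* the pair $(i,j)$ if $i$ is a positive multiple of $m_j$. Raising each book to price 1 on its marked dates gives every marked pair a score of at least $1-2e^{-M}$.

The decay factors increase with $j$. So every best-price policy with limit prices in $[0,1]$ lies in the compact convex set
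$$\mathcal D=\{D:\ 0\le D_{ij}\le1,\ \ D_{i+1,j}\ge a_{ij}D_{ij},\ \ D_{i,j+1}\ge D_{ij}\}.$$
Fix $D\in\mathcal D$, and let $\sigma$ be its smallest marked score. Let $z_j$ be the largest value of $1-D_{ij}$ over the marked dates of book $j$, and put $z_0=1$.

For $j\ge2$, the marked dates of book $j-1$ are $1/M$ apart on the clock of book $j$. From clock time $1/M$ on, the price of book $j$ is therefore at least $e^{-1/M}(1-z_{j-1})$. The marked dates of book $j$ have clock time at least $M$, so on those dates $H_{ij}\ge1-z_{j-1}-2/M$. This inequality is trivial for $j=1$. By (7),
$$z_{j-1}\ge z_j^2+\sigma-2/M\qquad(j=1,\dots,N).$$
Since $z_N\ge0$ and $z_0=1$, we obtain $\sigma\le\kappa_N+2/M$.

Scores are concave in $D$. The minimax theorem gives weights $w\ge0$ on the marked pairs, with sum one, such that $\sum w_{ij}s_{ij}\le\kappa_N+2/M$ throughout $\mathcal D$. By (6), the corresponding market has ratio at least $(1-2e^{-M})/(\kappa_N+2/M)$. Let $M\to\infty$. Lemma 5(ii) gives $\kappa_N\le\frac14+(\pi^2+o(1))/N^2$, which proves the asymptotic lower bound.

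*Upper bound.* Fix $\alpha,\gamma>0$ with $\alpha+2\gamma<\pi^2$, and put
$$\kappa=\tfrac14+\alpha/N^2,\qquad\kappa'=\kappa+\gamma/N^2,\qquad\kappa''=\kappa+2\gamma/N^2 .$$
Throughout, $N$ is large and implied constants depend only on $\alpha$ and $\gamma$. We construct a best-price policy with $s_{ij}\ge\kappa s^*_{ij}$ for all $i,j$. Letting $\alpha\uparrow\pi^2$ then completes the proof.

*Step 1: the policy.* Apply Lemma 5(i) to $\kappa''$, and let $1-\ell_{N+1},\dots,1-\ell_0$ be the resulting orbit. Then $\ell_0<\dots<\ell_{N+1}$, all these levels equal $\frac12+O(1/N)$, and consecutive levels differ by $O(N^{-2})$. Moreover,
$$1-\ell_{k-1}-(1-\ell_k)^2=\kappa''. \tag{10}$$
Put $\ell_k=\ell_{N+1}$ for $k>N+1$.

On date $i$, book $j$ *calls* if the limit price $\ell_0$ would leave $s_{ij}<\kappa s^*_{ij}$. It calls for the price $\hat p\le1$ that solves $1-H_{ij}-(1-\hat p)^2=\kappa'$. The limit price $p_i$ is the maximum of $\ell_0$ and all prices called for.

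If all earlier limit prices are at most $\ell_{N+1}$, then $H_{ij}\le\ell_{N+1}$ and $\hat p$ exists. By (7), the policy then achieves $s_{ij}\ge\kappa s^*_{ij}$ on date $i$. So it suffices to rule out a first date $i^*$ with $p_{i^*}>\ell_{N+1}$. Suppose there is one.

A call for a price above $\ell_k$ is a *$k$-call*, and a date with $p_i>\ell_k$ is a *$k$-date*. Every $k$-date has a $k$-call. By (10), a $k$-call with $1\le k\le N+1$ implies
$$H_{ij}>\ell_{k-1}+\gamma/N^2. \tag{11}$$

*Step 2: calls are sparse.* Up to date $i^*$, the limit price $\ell_0$ always gives a score of at least $1-\ell_{N+1}-(1-\ell_0)^2=\frac14-O(1/N)$. So a book calls only at its peaks, if we take $\delta$ to be a sufficiently large constant multiple of $1/N$.

We claim that a book calls at most three times in one cluster before $i^*$. Suppose it calls on dates $i_1<\dots<i_4$ of one cluster. Put $b_r=e^{-(t_{i_r}-t_{i_1})}$ and $e_r=1-b_r<2\delta$.

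The score is at least $\kappa'$ after a call, and later purchases add nonnegative terms to it. So the call on date $i_{r+1}$, together with (8), gives
$$\kappa'\,b_{r+1}^2/b_r^2<\kappa\big(b_{r+1}^2+3\sqrt\delta\,e_{r+1}\big).$$
Using $b_{r+1}^2\ge3/4$, we get $e_r+\gamma/N^2<4\sqrt\delta\,e_{r+1}$. Hence $e_4>\gamma/(64N^2\delta^{3/2})$. This is of order $N^{-1/2}$, which contradicts $e_4<2\delta$.

*Step 3: a high call needs many earlier high dates.* In any book,
$$P(t)=\max_{i':\,t_{i'}\le t}p_{i'}e^{-(t-t_{i'})},\qquad H_i-\ell_{k-1}\le\mathcal A\big[(P-\ell_{k-1})_+\big](t_i).$$
We bound the right side by adding up the contributions of the dates $i'<i$. Only $(k-1)$-dates contribute. A date with $p_{i'}\le\ell_{k+2}$ produces an excess of $O(N^{-2})$ that lasts for clock time $O(N^{-2})$. Its contribution is therefore $O(N^{-4})$.

Let $n_k(I)$ be the number of $k$-dates in an interval of dates $I\subset[0,i^*)$. Call $I$ *$k$-rich* if at most $k$ books call in it and
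$$n_k(I)\ge N^{7/4},\qquad n_{k+1}(I)\le4N,\qquad n_{k+2}(I)\le N^{1/2},\qquad n_{k+3}(I)=0.$$
There is an $(N+1)$-call on date $i^*$. By (11) and the estimate just given, it is preceded by $\Omega(N^2)$ $N$-dates. Thus $[0,i^*)$ is $N$-rich.

*Step 4: descent.* Let $I$ be $k$-rich, with $1\le k\le N$. It contains at least $N^{3/4}/4$ disjoint subintervals with exactly $3N+1$ $k$-dates each. At most $N^{1/2}$ of them contain a $(k+2)$-date. At most $4N^{1/2}$ of them contain more than $N^{1/2}$ $(k+1)$-dates. Choose a subinterval $I_1$ of neither kind.

Some book $j$ makes four $k$-calls in $I_1$. By Step 2, they do not all lie in one cluster. Let $i$ be the date of the last of the four. Let $i_0$ be the date of the last call of book $j$ before the cluster of $i$. Then $i_0\in I_1$, and by Lemma 3, $t_{ij}-t_{i_0j}>\ln(1/(2\delta))$.

Apply the estimate of Step 3 to book $j$ on date $i$. The excess produced by all dates up to $i_0$ is at most $O(1/N)$, and it vanishes after clock time $t_{i_0j}+O(1/N)$. Its total contribution is $O(\delta^2/N)=O(N^{-3})$. By (11), there must therefore be $\Omega(N^2)$ $(k-1)$-dates strictly between $i_0$ and $i$.

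Book $j$ calls on at most two of the dates strictly between $i_0$ and $i$. Removing them leaves at most three intervals. One of these, say $I'$, has $n_{k-1}(I')\ge N^{7/4}$. Book $j$ does not call in $I'$, so at most $k-1$ books do. The remaining conditions are inherited from $I_1$, so $I'$ is $(k-1)$-rich.

Repeating this step produces a $0$-rich interval. Such an interval contains a $0$-date although no book calls in it, which is impossible. Hence $i^*$ does not exist. □
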